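# Unconfused Multiclass Learning with a Near-Optimal Number of Update Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm UMA of Louche and Ralaivola learns a multiclass linear classifier with margin $\theta$ from noisy labels. It sees the data through *update vectors*, each of which averages the points of one class over one decision region of a linear classifier. Its analysis treats these averages as arbitrary mistakes and allows $O(1/\theta^2)$ of them. We ask how many are really needed. For any fixed number of classes $Q\ge3$ and any fixed target risk below $1/3$, the answer is $\theta^{-2/3}$ up to logarithmic factors. The upper bound is dimension-free and is attained by a polynomial-time algorithm that tolerates any known invertible confusion matrix. The exponent $2/3$ was previously reached with clean labels and arbitrary real weights on the examples; we show that plain sums over decision regions suffice. The lower bound holds for randomized learners, even without noise.

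## 1. Introduction

**Context.** The setting of this paper is linear classification with $Q$ classes and margin $\theta$, where labels are corrupted according to a known confusion matrix $C$. No single label can be trusted, but averages can be corrected. Extending ideas of Bylander (1994) and Blum et al. (1996), Louche and Ralaivola (2013, 2015) use $C^{-1}$ to estimate
$$z_{pq}=\mathbb E\big[X\,\mathbb 1\{X\text{ has true class }q\}\,\mathbb 1\{W\text{ predicts }p\text{ on }X\text{ with margin }\alpha\}\big].$$
They feed these *update vectors* to an ultraconservative algorithm, and invoke the mistake bound of Crammer and Singer (2003) to bound the number of updates by $O(1/\theta^2)$. Feldman et al. (2015) use mean counterexamples in the same way. These analyses retain only the fact that an average of mistakes is a mistake. To our knowledge, the number of update vectors that an optimal learner needs has not been studied.

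Faster rates are known under stronger access to the data. Suppose that a learner may read the margin of every example of a clean sample, and combine the examples with arbitrary real weights. Then $\tilde O(1/\theta)$ such matrix-vector products suffice (Soheili and Peña, 2012; Yu et al., 2014). Karmarkar et al. (2026) lowered this to $\tilde O(\theta^{-2/3})$. Kornowski and Shamir (2024) give a matching lower bound for deterministic algorithms, and Wu and Fang (2026) give one for randomized solvers of the associated matrix games.

For fixed $Q$, an update vector can be computed with a constant number of matrix-vector products. The converse is the difficulty. A real weighting can be sliced into threshold sets, but accuracy $1/k$ takes about $k$ slices, so direct emulation loses a power of $1/\theta$.

**Example 1.** An institution holds a large noisily labelled dataset and does not release individual records. An analyst may submit a linear classifier and name one cell of its confusion table. The institution returns the noise-corrected number and sum of the points in that cell. How many requests must the analyst make?

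**Contributions.** We determine this number up to logarithmic factors, for fixed $Q\ge 3$ and fixed risk $\varepsilon<1/3$.

- We give an algorithm that reaches risk $\varepsilon$ with $\tilde O\big(Q^2(Q/(\theta\varepsilon))^{2/3}\big)$ update vectors, in any dimension (Theorem 9).
- We show that every learner needs $\Omega(\theta^{-2/3}/Q)$ update vectors to output a linear classifier with expected risk below $1/3$ (Theorem 11).

Along the way we show that $\tilde O(1/\theta)$ mean counterexamples suffice for any fixed $Q\ge2$ and $\varepsilon$ (Proposition 4).

Several ideas are borrowed. Karmarkar et al. (2026) exploit the facts that bounded data have few large singular directions and that the weights on the examples move little. We also use centre-of-gravity cuts (see Bertsimas and Vempala, 2004), the corrective view of boosting (Kivinen and Warmuth, 1999), and recursive gradient differences (Nguyen et al., 2017) arranged as in a binary counter (Dwork et al., 2010). The lower bound uses the Wishart technique of Braverman et al. (2020). The new elements are a way to obtain gradient *differences* from update vectors with pointwise relative error, and a cutting scheme that withstands this error.

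**Organization of the paper.** Section 2 defines the problem. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bound.

## 2. Setting and Problem

### 2.1 Linear Concept and Confusion Noise

Let $X$ be a random point of the unit ball of $\mathbb R^d$ and let $t(X)\in\{1,\dots,Q\}$ be its true class. Matrices $W=[w_1\cdots w_Q]\in\mathbb R^{d\times Q}$ carry the Frobenius inner product and norm. Throughout, $\theta,\varepsilon\in(0,1]$.

**Assumption 1.** There is $W^*$ with $\|W^*\|\le1$ such that, almost surely, $\langle w^*_{t(X)}-w^*_p,X\rangle\ge\theta$ for all $p\ne t(X)$.

The observed label $Y$ satisfies $\mathbb P(Y=p\mid X)=C_{p\,t(X)}$, where $C$ is known and invertible. For a matrix $W$ and a real number $\alpha$, put
$$\mathcal A_p^\alpha(W)=\{x:\langle w_p-w_r,x\rangle>\alpha\ \text{ for all }r\neq p\}.$$
The risk of $W$, with ties counted as errors, is $R(W)=\mathbb P\big(X\notin\mathcal A^0_{t(X)}(W)\big)$.

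### 2.2 Problem: Learning from Few Update Vectors

A *query* is a tuple $(W,\alpha,p,q)$. An answer with *tolerance* $\eta$ gives
$$z_{pq}=\mathbb E\big[X\,\mathbb 1\{t(X)=q,\ X\in\mathcal A_p^\alpha(W)\}\big],\qquad m_{pq}=\mathbb P\big(t(X)=q,\ X\in\mathcal A_p^\alpha(W)\big),$$
each with an arbitrary error of norm at most $\eta$. The learner has no other access to the data. It must output $W$ with $R(W)\le\varepsilon$ after as few queries as possible. Note that $Q$ queries give $R(W)=1-\sum_q m_{qq}$ (with $\alpha=0$) to within $Q\eta$.

The estimator of Louche and Ralaivola answers queries from noisy data.

**Proposition 1.** Let $c=\max_{q,r}|(C^{-1})_{qr}|$. With probability $1-\delta$, any $T$ adaptive queries can be answered with tolerance $\eta$ from $O(Tc^2\eta^{-2}\log(2T/\delta))$ noisy examples.

*Proof.* We have $\mathbb E[(C^{-1})_{qY}\mid X]=\mathbb 1\{t(X)=q\}$. So the vector $(C^{-1})_{qY}\mathbb 1\{X\in\mathcal A^\alpha_p(W)\}(X,1)$ has mean $(z_{pq},m_{pq})$ and norm at most $\sqrt2c$. An average of $n$ fresh copies has expected error at most $\sqrt2c/\sqrt n$. McDiarmid's inequality and a union bound finish the proof. ∎

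## 3. CUMA: Centred Unconfused Multiclass Algorithm

### 3.1 The Algorithm and Its Rationale

**Parameters.** Let $\gamma=\theta\varepsilon/(30Q)$, and let $L_0$ be a sufficiently large absolute constant. Take an integer $L\ge L_0$ such that
$$\gamma N^{3/2}\ge L^9,\qquad\text{where }N=2^{L-1}-1. \tag{1}$$
In particular $Q\le1/\gamma\le N^{3/2}$. Set
$$\beta=L/\sqrt N,\qquad \kappa=\frac1{2000L},\qquad\sigma=L^{-3},\qquad\tau=N^{-5},\qquad\eta=N^{-13}.$$
All implied constants are absolute and independent of $L_0$. We use the largeness of $L$ without further mention.

**Lifted examples.** As in Kesler's construction, draw $r$ uniformly among the classes other than $t(X)$ and let $a=X(\mathbf e_{t(X)}-\mathbf e_r)^\top/\sqrt2$. Then $\|a\|\le1$ and $\langle W^*,a\rangle\ge\theta/\sqrt2$. For a function $f$ of $a$, write
$$\mathsf Zf=\mathbb E[f(a)\,a],\qquad \|f\|^2=\mathbb E f(a)^2 .$$
Since $\mathbb P(\langle W,a\rangle\le0)\ge R(W)/Q$,
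$$R(W)>\varepsilon/2\ \text{ and }\ f\ge\mathbb 1\{\langle W,a\rangle\le0\}\quad\Longrightarrow\quad\langle\mathsf Zf,W^*\rangle\ge10\gamma. \tag{2}$$

We use the squared hinge loss:
$$\psi_W=(1-\langle W,a\rangle)_+,\qquad\Phi(W)=\tfrac12\|\psi_W\|^2,\qquad G(W)=\mathsf Z\psi_W=-\nabla\Phi(W).$$
We also allow a formal point $W_\infty$ with $\psi_{W_\infty}=0$. A *$\delta$-estimate* for $(W',W'')$ is a matrix
$$G(W')-G(W'')+\mathsf Ze+E,\qquad\text{where } |e|\le\delta\,|\psi_{W'}-\psi_{W''}|\text{ pointwise and }\|E\|\le\tau .$$
We call $e$ its *error function* and $E$ its *remainder*. Proposition 5 constructs such an estimate, denoted $\mathrm{Est}(W',W'',\delta)$.

**Version spaces.** Let $\mathcal N$ be the centred Gaussian measure on $\mathbb R^{d\times Q}$ with covariance $\beta^2I$. We maintain polyhedra $\mathbb R^{d\times Q}=K_0=K_1\supseteq K_2\supseteq\cdots$. For $U$ drawn from $\mathcal N$ conditioned on $K_k$, put $\|H\|_k^2=\mathbb E\langle H,U\rangle^2$.

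A *centre* of $K_k$ is a point $U_k$ such that, for every $H$, the number $\langle H,U_k\rangle$ is within $1/20$ of a standard deviation of the mean of $\langle H,U\rangle$. The centroid is one example. To *cut by $H$* is to set
$$K_{k+1}=K_k\cap\{U:\langle H,U\rangle\ge\min(\langle H,U_k\rangle,2\gamma)\}.$$
A *scale* of $H$ at time $k$ is a power of two lying between $\|H\|_k+\gamma$ and $4(\|H\|_k+\gamma)$.

**Anchors.** Each iteration $j$ receives a level $\ell_j\in\{1,\dots,L\}$. Let $\pi_i(k)$ be the last $j<k$ with $\ell_j\ge i$. The indices $\pi_1(k),\dots,\pi_L(k)$ are the *anchors* of $k$. The *parent* of $k$ is $k^-=\pi_{\ell_k+1}(k)$, with the conventions $\pi_{L+1}(k)=\infty$ and $\hat G_\infty=0$.

---

**Algorithm 1: CUMA**

Set $W_0=0$, $\ell_0=L$ and $V_0=\hat G_0=\mathrm{Est}(W_0,W_\infty,\sigma2^{-L})$. Let $S_0$ be a scale of $V_0$ at time $0$. For $k=1,\dots,N$:

1. Take a centre $U_k$ of $K_k$ and set $h_k=\kappa\sum_{i=1}^L2^{-i}|\langle\hat G_{\pi_i(k)},U_k\rangle|$.

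2. For a multiple $\lambda$ of $N^{-7}$ in $[0,N^2]$, let
$$G_k(\lambda)=\hat G_{k-1}+\mathrm{Est}(W_{k-1}+\lambda U_k,W_{k-1},\sigma).$$
Call $\lambda$ *open* if $\langle G_k(\lambda),U_k\rangle>h_k+\gamma$.
   - If $0$ is not open, set $\lambda_k=0$ and $\tilde G_k=G_k(0)$.
   - Else, if $N^2$ is open, set $\lambda_k=N^2$ and $\tilde G_k=G_k(N^2)$.
   - Else, find by bisection an open $\lambda_k$ such that $\lambda_k+N^{-7}$ is not open, and set $\tilde G_k=G_k(\lambda_k+N^{-7})$.

   Set $W_k=W_{k-1}+\lambda_kU_k$.

3. Set $V_k=\tilde G_k+\kappa\sum_{i=1}^L2^{-i}\hat G_{\pi_i(k)}$, and let $S_k$ be a scale of $V_k$ at time $k$.

4. If one of the matrices $2V_j\pm\hat G_j$, with $j$ an anchor of $k$, has negative inner product with $U_k$, cut by it. Otherwise cut by $V_k$.

5. Let $\ell_k$ be the largest $i\le L$ such that $2^{i-1}$ divides $k$ or $S_{\pi_i(k)}>S_k$.

6. Set $\hat G_k=\hat G_{k^-}+\mathrm{Est}(W_k,W_{k^-},\sigma2^{-\ell_k})$.

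Output the matrix among $W_0,\dots,W_N$ with the smallest estimated risk.

---

To see why this should work, imagine that gradients were exact. A line search along $U_k$ ends at a gradient orthogonal to $U_k$, which cuts $K_k$ through its centre. The loss decreases, so the weights $\psi_{W_k}$ have bounded total squared variation. Averages under such weights lie within $\tilde O(1/N)$ of a subspace of dimension much smaller than $N$. Cuts of this kind cannot keep shrinking the version space once $N^{3/2}\gg1/\gamma$.

Exact gradients are not available. However, the level sets of $\psi_{W'}-\psi_{W''}$ can be expressed through decision regions of three-class classifiers, so a gradient difference costs $\tilde O(Q^2/\delta)$ queries at relative accuracy $\delta$. We can afford accuracy $\sigma2^{-i}$ about once every $2^i$ iterations.

The errors of these estimates persist on examples whose weight has since dropped to zero, and such examples may have very large margins. The threshold $h_k$ prevents the line search from exploiting those errors. The extra term in $V_k$ keeps the cut valid for $W^*$. Steps 4 and 5 ensure that these two corrections do not swamp the cut.

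### 3.2 Averages Cannot Cut the Version Space for Long

We use three facts about a real random variable $\xi$ with a log-concave density, mean $m$ and standard deviation $s$ (Lovász and Vempala, 2007, Section 5):

- each side of $m$ has probability at least $1/\mathrm e$;
- the density is at most $1/s$;
- $\mathbb P\big(|\xi|>x\sqrt{\mathbb E\xi^2}\big)\le\exp(1-x)$ for $x>0$.

They apply to $\xi=\langle H,U\rangle$ whenever $H\ne0$.

**Proposition 2.** For any sequence of cuts:

1. $\mathcal N(K_{k+1})\ge\frac14\mathcal N(K_k)$.
2. For $j<k$ and every $H$, we have $\|H\|_k\le4(k-j)\|H\|_j$ and $|\langle H,U_k\rangle|\le8(k-j)\|H\|_j$. In particular $\|U_k\|\le8N$ for $k\le N$.
3. If $K_k$ is cut by $H\neq0$ with $\langle H,U_k\rangle\le\gamma+(\|H\|_k+\gamma)/20$, then $\mathcal N(K_{k+1})\le\frac34\mathcal N(K_k)$.

*Proof.* A cut by $0$ removes nothing. Any other cut has threshold at most $m+s/20$, so it keeps a fraction at least $1/\mathrm e-1/20>1/4$.

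Hence $K_k$ has relative measure at least $4^{-(k-j)}$ in $K_j$. Conditioned on $K_k$, the ratio $|\xi|/\|H\|_j$ therefore exceeds $1+(k-j)\ln4+x$ with probability at most $\exp(-x)$. Its $L^2$ norm is thus at most $1+(k-j)\ln4+\sqrt2\le4(k-j)$. The rest of item 2 follows from $|\langle H,U_k\rangle|\le2\|H\|_k$ and $\|H\|_0=\beta\|H\|\le\|H\|$.

For item 3, let $x=\langle H,U_k\rangle$. If $x\le2\gamma$, the threshold is $x\ge m-0.05s$. If $x>2\gamma$, then $\|H\|_k\le|m|+s\le x+1.05s$. The hypothesis then gives $19x\le21\gamma+1.05s$, so the threshold is $2\gamma\ge x-0.06s\ge m-0.11s$. In both cases the cut removes a fraction at least $1/\mathrm e-0.11>1/4$. ∎

The next proposition is where averages differ from arbitrary mistakes. Its proof is deferred to Appendix A.

**Proposition 3.** Let $\mathcal H$ be a family of at most $3(N+1)$ matrices $H$, each given with a function $f_H$, such that
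$$\|H\|\le N^7,\qquad \|H-\mathsf Zf_H\|\le1/N,\qquad\langle H,W^*\rangle\ge3\gamma .$$
Suppose that a space $\mathcal F$ of square-integrable functions, of dimension at most $\lceil N/L^3\rceil+1$, satisfies $\sum_H\operatorname{dist}(f_H,\mathcal F)^2\le\rho^2$, where $1\le\rho\le\gamma N^{3/2}/L^5$. Then
$$\mathcal N\{U:\langle H,U\rangle\ge2\gamma\text{ for all }H\in\mathcal H\}\ge\exp(-O(N/L^2)).$$

The set in this conclusion survives every cut by a member of $\mathcal H$.

Call an event $\mathcal E$ *simple* if it is the whole space, a halfspace $\{\langle U,a\rangle>\alpha\}$, or, when $Q\ge3$, the intersection of two such halfspaces with positive thresholds. For a simple event, $Q(Q-1)$ queries give $\mathsf Z\mathbb 1_{\mathcal E}$ to within $Q\eta$. Indeed,
$$\mathsf Z\mathbb 1_{\mathcal E}=\frac1{\sqrt2(Q-1)}\sum_{q\ne r}\mathbb E\big[X\mathbb 1\{t(X)=q,\ X\in\mathcal E_{qr}\}\big](\mathbf e_q-\mathbf e_r)^\top,$$
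where $\mathcal E_{qr}=\{x:x(\mathbf e_q-\mathbf e_r)^\top/\sqrt2\in\mathcal E\}$. For an intersection, rescaling gives $\mathcal E_{qr}=\{\langle v,x\rangle>1,\ \langle v',x\rangle>1\}$. This is $\mathcal A_p^1(W)$ when $w_p=0$, one other column is $-v$, and the remaining columns are $-v'$. For a halfspace, take all the other columns equal. The whole space is $\mathcal A_p^{-1}(0)$.

These tools already give a quadratic gain with ordinary mean counterexamples.

**Proposition 4.** For every $Q\ge2$, risk $\varepsilon$ can be reached with $\tilde O(Q^3/(\theta\varepsilon))$ queries.

*Proof.* Take the least $L\ge L_0$ with $\gamma N\ge L^9$, so that (1) holds. For $k=1,\dots,N$, cut by the approximation $H_k$ of $\mathsf Z\mathbb 1\{\langle U_k,a\rangle\le0\}$ obtained from two simple events. Then $\langle H_k,U_k\rangle\le16NQ\eta\le\gamma$.

Suppose that every $U_k$ has risk above $\varepsilon/2$. By (2), $\langle H_k,W^*\rangle\ge3\gamma$. Proposition 2 gives $\mathcal N(K_{N+1})\le(3/4)^N$. This contradicts Proposition 3 with $\mathcal F=\{0\}$ and $\rho=\sqrt N$. Since $Q\eta\le\varepsilon/4$, the centre with the smallest estimated risk has risk at most $\varepsilon$. ∎

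### 3.3 Gradient Differences Are Combinations of Update Vectors

For the rest of Section 3, $Q\ge3$. By Proposition 2, every matrix passed to $\mathrm{Est}$ in Algorithm 1 has norm at most $8N^4$, so its weights satisfy $\psi_W\le N^5$.

**Proposition 5.** For such matrices and $\delta\le1$, a $\delta$-estimate with remainder of norm at most $\tau/2$ can be computed with $O(Q^2L/\delta)$ queries.

*Proof.* Let $f=(\psi_{W'}-\psi_{W''})_+$. For $c>0$,
$$\{f>c\}=\{\langle-W',a\rangle>c-1\}\cap\{\langle W''-W',a\rangle>c\},$$
where the second condition is dropped if $W''=W_\infty$. For $c>1$ this is a simple event, which we call $\mathcal E_c$.

For $c<1$, define $\mathcal E_c$ by making the first inequality weak. That condition is then the complement of $\langle W',a\rangle>1-c$, so $\mathbb 1_{\mathcal E_c}$ is a difference of two indicators of simple events. In both cases $\{f>c\}\subseteq\mathcal E_c\subseteq\{f\ge c\}$.

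Let $c_j=c_0(1+\delta)^j$, stopping at the first value that is at least $N^5$. Choose $c_0\in[\tau/16,\tau/8]$ so that no $c_j$ equals $1$. There are $O(L/\delta)$ values. With $c_{-1}=0$, the function
$$\hat f=\sum_{j\ge0}(c_j-c_{j-1})\mathbb 1_{\mathcal E_{c_j}}$$
satisfies $|\hat f-f|\le\delta f+c_0$. Its coefficients sum to at most $2N^5$, so the queries give $\mathsf Z\hat f$ to within $4N^5Q\eta\le\tau/8$. Treat $(\psi_{W''}-\psi_{W'})_+$ in the same way and subtract. ∎

Changing $\lambda$ by $N^{-7}$ in step 2 changes the weights by at most $8N^{-6}$, and $\tau/2+16N^{-6}\le\tau$. Hence both $G_k(\lambda_k)-\hat G_{k-1}$ and $\tilde G_k-\hat G_{k-1}$ are $\sigma$-estimates for $(W_k,W_{k-1})$.

The error of an estimate is controlled by the Bregman divergence of $\Phi$. Put $\chi_W=(\langle W,a\rangle-1)_+$, so that $1-\langle W,a\rangle=\psi_W-\chi_W$ and $\psi_W\chi_W=0$. Direct expansion gives
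$$D(W,W'):=\Phi(W)-\Phi(W')+\langle G(W'),W-W'\rangle=\tfrac12\|\psi_W-\psi_{W'}\|^2+\mathbb E[\psi_{W'}\chi_W]. \tag{3}$$
The last expression also defines $D(W,W_\infty)=\Phi(W)$.

**Proposition 6.** If $|e|\le\delta|\psi_{W'}-\psi_{W''}|$, then for every $W$,
$$|\langle\mathsf Ze,W-W'\rangle|\le\delta\big(3D(W,W')+D(W,W'')+D(W',W'')\big).$$

*Proof.* Write $\psi,\psi',\psi''$ and $\chi,\chi'$ for the functions attached to $W,W',W''$. The left side is at most
$$\delta\,\mathbb E\big[|\psi'-\psi''|\,(|\psi-\psi'|+\chi+\chi')\big].$$
Pointwise, the three products are at most
$$\tfrac32(\psi-\psi')^2+\tfrac12(\psi-\psi'')^2,\qquad(\psi'+\psi'')\chi,\qquad\psi''\chi',$$
respectively. Now use (3). ∎

### 3.4 Accurate Estimates Are Rare and the Weights Move Little

If $j$ is an anchor of $k$, all indices strictly between $j$ and $k$ have level below $\ell_j$. Therefore
$$j=\pi_{\ell_j}(k)\qquad\text{and}\qquad j^-=\pi_{\ell_j+1}(k). \tag{4}$$
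So the distinct anchors of $k$ are $k-1$, its parent, its grandparent, and so on. The matrix $\hat G_{k-1}$ is the sum of the estimates stored at these iterations.

**Proposition 7.** Let $\Lambda=10L$.

1. $k-\pi_i(k)\le2^{i-1}$ for $i\le L$, and $S_j\le S_{k-1}$ for every anchor $j$ of $k$.
2. $\|V_k\|,\|\hat G_k\|\le N^6$, and the scales $S_k$ take at most $\Lambda$ values.
3. Each block $[m2^{i-1},(m+1)2^{i-1})$ contains at most $\Lambda$ indices of level at least $i$. At most $2\Lambda$ indices of level $i$ have the same parent.
4. Algorithm 1 makes $O(Q^2NL^6)$ queries.

*Proof.* Multiples of $2^{i-1}$ have level at least $i$, which gives the first claim. Step 5 preserves the inequalities $S_{\pi_1(k)}\ge\dots\ge S_{\pi_L(k)}$: the anchors of levels up to $\ell_k$ are replaced by $k$, and the others have scale at most $S_k$. This proves item 1.

Every estimate has norm at most $3N^5$, and $\hat G_k$ and $\tilde G_k$ are sums of at most $L+1$ estimates. This gives the norm bounds. By Proposition 2, $N^{-3/2}\le\gamma\le S_k\le N^8$. This range contains at most $10L$ powers of two.

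Suppose that $\ell_k\ge i$ and $2^{i-1}$ does not divide $k$. Then $S_k<S_{\pi_{\ell_k}(k)}\le S_{\pi_i(k)}$. So, within a block, the scales strictly decrease along the indices of level at least $i$. For $i<L$, indices of level $i$ with a common parent lie between two consecutive multiples of $2^i$, hence in two blocks. For $i=L$ there is only one block. This proves item 3.

At most $\Lambda2^{L-i}$ indices have level $i$, and each costs $O(Q^2L^42^i)$ queries in step 6. Summing over $i$ gives $O(Q^2NL^6)$. Each line search costs $O(Q^2L^5)$ queries, and the final selection costs $Q(N+1)$. ∎

Write $\psi_k=\psi_{W_k}$. The next proposition shows that, despite the errors, the line searches behave as exact ones would.

**Proposition 8.** For all $k$, $\Phi(W_k)\le1$ and $\lambda_k<N^2$. Moreover, $\sum_{k=1}^N\|\psi_k-\psi_{k-1}\|^2\le2$.

*Proof.* Put $\Delta_k=W_k-W_{k-1}$ and $B_k=D(W_{k-1},W_k)$. By (3),
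$$\Phi(W_{k-1})-\Phi(W_k)=B_k+\langle G(W_k),\Delta_k\rangle. \tag{5}$$
Let $e_j$ be the error function of the estimate $\hat G_j-\hat G_{j^-}$, and let $e'_k$ be that of $G_k(\lambda_k)-\hat G_{k-1}$. Up to a remainder of norm at most $(L+1)\tau$,
$$G_k(\lambda_k)=G(W_k)+\mathsf Ze'_k+\sum_{j\text{ anchor of }k}\mathsf Ze_j, \tag{6}$$
where each distinct anchor is counted once. Step 2 guarantees
$$\langle G_k(\lambda_k),\Delta_k\rangle\ge\lambda_k(h_k+\gamma)\ge0. \tag{7}$$

For $i\le\ell_j$, let $I(j,i)=\{1\le k\le N:\pi_i(k)=j\}$. This is an interval starting at $j+1$. For fixed $i$, these intervals partition $\{1,\dots,N\}$. By (4), $j$ is an anchor of $k$ exactly when $k\in I(j,\ell_j)$. With empty maxima equal to $0$, define
$$J'_k=|\langle\mathsf Ze'_k,\Delta_k\rangle|,\qquad J_j=\max_{k\in I(j,\ell_j)}|\langle\mathsf Ze_j,W_k-W_j\rangle|,$$
$$J=\sum_{k=1}^NJ'_k+\sum_{j=0}^NJ_j+(L+1)\tau\sum_{k=1}^N\|\Delta_k\|,\qquad b=\tfrac12+J .$$
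We will show that $b\le1$.

*Descent.* Sum (5) over $k\le n$ and use (6) and (7). The contributions of each $e_j$ telescope, and $\Phi(W_0)=1/2$. So for every $n\le N$,
$$\Phi(W_n)+\sum_{k\le n}\big(B_k+\lambda_kh_k+\lambda_k\gamma\big)\le b. \tag{8}$$
Let $F_i=\sum_k|\langle\hat G_{\pi_i(k)},\Delta_k\rangle|$. By the definition of $h_k$, (8) gives $\sum_i2^{-i}F_i\le b/\kappa$.

*Divergence from the anchors.* Let
$$M(j,i)=\max_{n\in I(j,i)}D(W_n,W_j),\qquad M_i=\sum_{j:\,\ell_j\ge i}M(j,i).$$
For $n\in I(j,i)$, equations (3) and (5) give
$$D(W_n,W_j)\le\sum_{k=j+1}^n\langle G(W_j)-G(W_k),\Delta_k\rangle .$$
Here $j$ is an anchor of every $k$ in the sum. So, up to a remainder of norm at most $(L+1)\tau$,
$$G(W_j)-G(W_k)=\hat G_j-G_k(\lambda_k)+\mathsf Ze'_k+\sum_{j'>j,\ j'\text{ anchor of }k}\mathsf Ze_{j'} .$$
Using (7) and telescoping again,
$$M(j,i)\le\sum_{k\in I(j,i)}\Big(|\langle\hat G_j,\Delta_k\rangle|+J'_k+J_k+(L+1)\tau\|\Delta_k\|\Big).$$
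Hence $M_i\le F_i+J$, and
$$\sum_{i=1}^L2^{-i}M_i\le 2b/\kappa. \tag{9}$$

*Closing the bound.* Proposition 6 gives $J'_k\le\sigma\big(3B_k+M(k-1,1)\big)$.

Let $j$ have level $i<L$. By (4), both $j$ and $I(j,i)$ lie in $I(j^-,i+1)$. Proposition 6 then gives
$$J_j\le\sigma2^{-i}\big(3M(j,i)+2M(j^-,i+1)\big).$$
For $i=L$ the same bound holds with $b$ in place of $M(j^-,i+1)$, because $D(W_n,W_\infty)=\Phi(W_n)\le b$.

Sum these bounds using Proposition 7(3), (8), (9) and $\sum_k\|\Delta_k\|\le8N^4$:
$$J\le\sigma\Big(3b+\frac{4b}\kappa+\frac{6b}\kappa+\frac{16\Lambda b}\kappa+\Lambda b\Big)+\frac14\le\frac{30\sigma\Lambda}\kappa\,b+\frac14\le\frac b4+\frac14 .$$
The last step uses $\sigma\Lambda/\kappa=O(1/L)$. Since $b=\frac12+J$, we get $b\le1$.

The claims now follow from (8), because $B_k\ge\frac12\|\psi_k-\psi_{k-1}\|^2$ and $1/\gamma<N^2$. ∎

### 3.5 Convergence

We can now prove the main result.

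**Theorem 9.** Let $Q\ge3$, let Assumption 1 hold, and take the least $L\ge L_0$ satisfying (1). For any answers of tolerance $\eta$, Algorithm 1 outputs $W$ with $R(W)\le\varepsilon$. The number of queries is
$$O\Big(Q^2\Big(\frac Q{\theta\varepsilon}\Big)^{2/3}\log^{12}\frac{2Q}{\theta\varepsilon}\Big),$$
and $1/\eta$ is polynomial in $Q/(\theta\varepsilon)$.

*Proof.* By minimality, $L=O(\log(1/\gamma))$ and $N=O(\gamma^{-2/3}L^6)$, once $L_0$ has been fixed. Proposition 7 then gives the query bound.

Since $Q\eta\le\varepsilon/4$, it suffices to show that some $W_k$ has risk at most $\varepsilon/2$. Suppose not. Every cut belongs to
$$\mathcal H=\{V_k,\ 2V_k+\hat G_k,\ 2V_k-\hat G_k:\ 0\le k\le N\}.$$

*The cuts are valid.* By (2), $x_k:=\langle G(W_k),W^*\rangle\ge10\gamma$. Since $\langle W^*,a\rangle\ge0$, the error function of a $\delta$-estimate for $(W_j,W_{j'})$ satisfies
$$|\langle\mathsf Ze,W^*\rangle|\le\delta(x_j+x_{j'}),\qquad\text{where }x_\infty=0 .$$
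For $k\ge1$, let $y_k=\sum_i2^{-i}x_{\pi_i(k)}\ge5\gamma$. By (4), the error functions $e_j$ of all the anchors of $k$ contribute at most $3\sigma y_k$ in total. Remainders contribute at most $(L+1)\tau\le\sigma y_k$. Therefore:

- for each anchor $j$ of $k$, $\langle\hat G_j,W^*\rangle$ is within $4\sigma y_k$ of $x_j$;
- $\langle\tilde G_k,W^*\rangle$ and $\langle\hat G_k,W^*\rangle$ are both within $\sigma x_k+6\sigma y_k$ of $x_k$.

As $\kappa\ge20\sigma$, it follows that
$$\langle V_k,W^*\rangle\ge(1-\sigma)x_k+10\sigma y_k,\qquad\langle2V_k\pm\hat G_k,W^*\rangle\ge(1-3\sigma)x_k .$$
Also $V_0=\hat G_0$ and $\langle\hat G_0,W^*\rangle\ge(1-\sigma)x_0-\tau$. So $\langle H,W^*\rangle\ge3\gamma$ for all $H\in\mathcal H$. In particular no $H\in\mathcal H$ is zero.

*Many cuts make progress.* We claim that iteration $k$ removes at least a quarter of the measure of $K_k$ whenever $S_k\ge S_{k-1}$. If step 4 finds a negative inner product, this is Proposition 2(3).

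Otherwise, for $j=\pi_i(k)$, Propositions 2(2) and 7(1) give
$$|\langle\hat G_j,U_k\rangle|\le2\langle V_j,U_k\rangle\le16\cdot2^{i-1}\|V_j\|_j\le8\cdot2^iS_{k-1}.$$
Hence $2h_k\le16\kappa LS_k\le(\|V_k\|_k+\gamma)/20$. By Proposition 8, the second case of step 2 never occurs, so $\langle\tilde G_k,U_k\rangle\le h_k+\gamma$. Thus $\langle V_k,U_k\rangle\le\gamma+2h_k$, and Proposition 2(3) applies again.

The scale cannot strictly decrease $\Lambda$ times in a row. Therefore
$$\mathcal N(K_{N+1})\le(3/4)^{\lfloor N/(10L)\rfloor}. \tag{10}$$

*The cuts are nearly low-dimensional.* Let $d_k^{(m)}$ be the sum of $\|\psi_j-\psi_{j-1}\|$ over the indices $j\ge1$ with $k-m<j\le k$. By Proposition 8, the sequence $(d_k^{(m)})_k$ has Euclidean norm at most $\sqrt2\,m$.

Let $\mathcal F$ be the span of the $\psi_k$ with $k$ a multiple of $L^3$, and put $r_k=\operatorname{dist}(\psi_k,\mathcal F)$. Since $r_k\le d_k^{(L^3)}$, the sequence $(r_k)$ has norm $O(L^3)$. By Proposition 7(1), the sequence $(r_{\pi_i(k)})_k$ has norm $O(2^{i/2}L^3)$.

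Let $s_k$ be the sum of the norms of the distinct error functions occurring in $\tilde G_k$ and $\hat G_k$. Apart from the one produced by the line search, there are at most two of each level. One of level $i<L$ compares two iterates with indices in $[k-2^i,k]$. One of level $L$ has norm at most $\sqrt2\sigma2^{-L}$. Thus
$$s_k\le\sigma d_k^{(1)}+2\sigma\sum_{i<L}2^{-i}d_k^{(2^i)}+2\sqrt2\,\sigma2^{-L},$$
and the sequence $(s_k)$ has norm $O(\sigma L)=O(1)$.

Up to a remainder of norm $O(L\tau)$, each of the three members of $\mathcal H$ with index $k\ge1$ equals $\mathsf Zf$ for a function $f$ with
$$\operatorname{dist}(f,\mathcal F)=O\Big(r_k+\sum_i2^{-i}r_{\pi_i(k)}+s_k\Big).$$
For $k=0$ this distance is $O(1)$. So the sum of the squared distances is $O(L^6)$.

By (1), Proposition 3 applies with $\rho=L^4$. It gives $\mathcal N(K_{N+1})\ge\exp(-O(N/L^2))$, which contradicts (10). ∎

**Corollary 10.** With probability $1-\delta$, Algorithm 1 can be run on a noisy sample of size polynomial in $Q$, $1/\theta$, $1/\varepsilon$, $\max|(C^{-1})_{qr}|$ and $\log(1/\delta)$. The number of arithmetic operations is polynomial in these quantities, $d$ and $1/\delta$.

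*Proof.* Proposition 1 gives the sample size. The only computations that are not elementary are those of $U_k$ and $S_k$, and they use no data.

The polyhedron $K_k$ has at most $N$ known facets and Gaussian measure at least $4^{-N}$. It therefore contains a ball of radius $2^{-O(N)}$ at polynomial distance from the origin, which convex programming finds. The log-concave measure $\mathcal N$ conditioned on $K_k$ can then be sampled in polynomial time, to inverse-polynomial accuracy in total variation (Lovász and Vempala, 2006). By Chebyshev's inequality, the empirical first and second moments of polynomially many samples give a centre and a scale with the required probability. ∎

## 4. The Exponent 2/3 Is Optimal

The lower bounds quoted in the introduction concern separating a whole sample or solving a matrix game. Here we need one that holds at constant risk.

**Theorem 11.** Let $Q\ge2$ and $d=\lfloor(120\theta)^{-2/3}\rfloor$. Consider a possibly randomized learner that makes at most $T$ queries, receives exact answers, and outputs a matrix $W$. If $QT+1\le d/100$, then $\mathbb E R(W)\ge1/3$ on some problem in $\mathbb R^d$ satisfying Assumption 1.

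*Proof.* Fix a unit vector $b\in\mathbb R^d$. Let $\Gamma$ be a $d\times(d-1)$ matrix with independent standard Gaussian entries, and let $\Sigma=\Gamma\Gamma^\top$. Given $\Gamma$, draw a uniform sign $s$ and an independent uniform unit vector $\omega\in\mathbb R^{d-1}$. Set
$$X=\frac{s}{4\sqrt d}\Big(\frac b{\sqrt d}+\Gamma\omega\Big),$$
with class $1$ if $s=1$ and class $2$ otherwise. We use the fact that a coordinate of a uniform unit vector in dimension $n\ge3$ has density at most $\sqrt{n/(2\pi)}$.

*The margin.* Let $w^*$ be the unit vector with $\Gamma^\top w^*=0$ and $\langle w^*,b\rangle>0$. Up to sign it is uniform on the sphere, so $\langle w^*,b\rangle\ge1/(20\sqrt d)$ except with probability $0.04$. Also $\|\Gamma\|_{\rm op}\le3\sqrt d$ except with probability $\exp(-d/2)$.

Call $\Gamma$ *good* if both inequalities hold. Then $\|X\|\le1$, and $W^*=[w^*,-w^*,0,\dots,0]/\sqrt2$ has margin at least $d^{-3/2}/(80\sqrt2)\ge\theta$.

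*Queries are products with $\Sigma$.* Given a query, let $P$ have columns $w_p-w_r$ for $r\ne p$. The queried event depends on $\omega$ only through $\zeta=P^\top\Gamma\omega$, whose law is determined by $P^\top\Sigma P$. By symmetry,
$$\mathbb E[\Gamma\omega\mid\zeta]=\Sigma P(P^\top\Sigma P)^+\zeta .$$
So the answer is determined by $\Sigma P$.

Fix the learner's random seed, and let $w=w_1-w_2$ for its output $W$. After orthogonalizing and padding, we may assume that the learner adaptively multiplies $\Sigma$ by $n=QT+1$ orthonormal vectors $v_0,\dots,v_{n-1}$ whose span contains $w$.

*What the products reveal.* Put $\Sigma_0=\Sigma$ and
$$l_j=\frac{\Sigma_jv_j}{\sqrt{v_j^\top\Sigma_jv_j}},\qquad\Sigma_{j+1}=\Sigma_j-l_jl_j^\top .$$
The vectors $l_0,\dots,l_{j-1}$ determine the first $j$ products. Conditionally on them, $\Sigma_j$ is a Wishart matrix on $\{v_0,\dots,v_{j-1}\}^\perp$ with $d-1-j$ degrees of freedom.

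This follows by induction. Write $\Sigma_j=\Gamma_j\Gamma_j^\top$ with $\Gamma_j$ Gaussian, and rotate the columns so that $\Gamma_j^\top v_j$ lies along the first axis. The first column is then
$$l_j=\nu_jv_j+g_j,$$
where $\nu_j^2$ is chi-squared with $d-1-j$ degrees of freedom and $g_j$ is an independent standard Gaussian vector in $\{v_0,\dots,v_j\}^\perp$. The other columns are independent standard Gaussian vectors in the same subspace, and they form $\Sigma_{j+1}$.

Now let $b_0=b$, $c_j=\langle b_j,v_j\rangle/\nu_j$ and $b_{j+1}=b_j-c_jl_j$. Then $b_{j+1}$ is orthogonal to $v_0,\dots,v_j$. Since $\mathbb E\nu_j^{-2}=1/(d-j-3)\le2/d$, conditionally on the past we have
$$\mathbb Ec_j^2\le\frac2d\|b_j\|^2,\qquad\mathbb E\|b_{j+1}\|^2=\|b_j\|^2+\frac{2\langle b_j,v_j\rangle^2}{d-j-3}\le\Big(1+\frac4d\Big)\|b_j\|^2 .$$
So the vector $c=(c_0,\dots,c_{n-1})$ satisfies $\mathbb E\|c\|^2\le(2n/d)\exp(4n/d)\le0.021$.

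Because $w$ is orthogonal to $b_n$ and $\Sigma_nw=0$,
$$|\langle w,b\rangle|=\Big|\sum_jc_j\langle w,l_j\rangle\Big|\le\|c\|\,\|\Gamma^\top w\| .$$

*The risk.* A correct prediction requires $\langle w,b\rangle/\sqrt d+\langle\Gamma^\top w,\omega\rangle>0$. By the last inequality and the density bound, this has probability at most $\frac12+\|c\|/\sqrt{2\pi}$. Averaging over $\Gamma$ and the seed,
$$\mathbb ER(W)\ge\tfrac12-\sqrt{0.021/(2\pi)}>0.44 .$$
Since $\Gamma$ is good with probability more than $0.95$, some good $\Gamma$ gives expected risk at least $1/3$. ∎

## 5. Conclusion

For fixed $Q\ge3$ and fixed risk below $1/3$, the number of update vectors needed to learn a linear classifier with margin $\theta$ is $\tilde\Theta(\theta^{-2/3})$. The averages that UMA computes to cancel label noise thus support the same dependence on the margin as unrestricted matrix-vector products on clean data. Algorithm 1 is not ultraconservative, and its logarithmic factors and sample size are far from practical.

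Two questions remain open. With two classes, Theorem 9 applies if queries may use a third column; if they may not, our results only place the exponent between $2/3$ and $1$. Also, our bound is polynomial in $Q$ and $1/\varepsilon$, whereas matrix-vector products allow a polylogarithmic dependence on $1/\varepsilon$. We do not know whether update vectors do.

## Appendix A. Gaussian Measure of the Surviving Set

*Proof of Proposition 3.* Let $r=\lceil N/L^3\rceil+1$.

**Reduction to a small subspace.** The squared singular values of $\mathsf Z$ sum to $\mathbb E\|a\|^2\le1$. After its top $r$ left singular directions are projected out, $\mathsf Z$ therefore has operator norm at most $1/\sqrt r$. Also, at most $r$ members of $\mathcal H$ have $\operatorname{dist}(f_H,\mathcal F)>\rho/\sqrt r$.

Let $\mathcal L$ be the span of these members, of those singular directions, and of $\mathsf Z\mathcal F$. Then $\dim\mathcal L\le3r$, and every $H\in\mathcal H$ satisfies
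$$\operatorname{dist}(H,\mathcal L)\le\frac\rho r+\frac1N\le\frac{2\rho L^3}N .$$

**A large symmetric set.** Let $\Xi=\{U:|\langle H,U\rangle|\le\gamma\text{ for all }H\in\mathcal H\}$. Split $U\sim\mathcal N$ into its independent components $U'\in\mathcal L$ and $U''\in\mathcal L^\perp$.

Each $\langle H,U''\rangle$ is a centred Gaussian with standard deviation at most $2\beta\rho L^3/N\le2\gamma/L$. The probability that one of them exceeds $\gamma/2$ in absolute value is at most $6(N+1)\exp(-L^2/32)\le1/2$.

Since $\beta\le1$, with probability at least $(N^{-10}/2)^{3r}$ all coordinates of $U'$ in an orthonormal basis of $\mathcal L$ are at most $N^{-10}$ in absolute value. In that case $|\langle H,U'\rangle|\le\sqrt{3r}\,N^{-3}\le\gamma/2$ for every $H\in\mathcal H$. Hence
$$\mathcal N(\Xi)\ge\tfrac12(N^{-10}/2)^{3r}=\exp(-O(N/L^2)).$$

**Translation.** By the symmetry of $\Xi$,
$$\mathcal N(W^*+\Xi)=\exp\Big(-\frac{\|W^*\|^2}{2\beta^2}\Big)\int_\Xi\cosh\frac{\langle W^*,U\rangle}{\beta^2}\,d\mathcal N(U)\ge\exp\Big(-\frac N{2L^2}\Big)\,\mathcal N(\Xi).$$
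Every $U\in W^*+\Xi$ satisfies $\langle H,U\rangle\ge2\gamma$ for all $H\in\mathcal H$, which proves the proposition. ∎
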